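# Stochastic Approximation EM Beyond the Stability Limit of Unadjusted Langevin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic approximation EM (SAEM) driven by the unadjusted Langevin algorithm (ULA) presuppose a Langevin stepsize small enough to make the chain ergodic at every admissible parameter. We ask how large this stepsize can actually be. For Gaussian models with unknown variances, we find the exact threshold: it depends only on the part of the curvature that involves no estimated variance. Below it, the algorithm converges almost surely, from any starting point and without projections, to the stationary set of the log-likelihood plus a log-determinant barrier. At or above it, the algorithm diverges. When all variances are estimated, every stepsize converges, even if ULA is transient at both the initial point and the maximum likelihood estimate. We also give an exact identity for the error at the limit and exhibit a phase transition at the edge of stability. For nonlinear models, we prove a time-uniform high-probability stability bound under a stepsize condition that does not involve the regression function.

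## 1 INTRODUCTION

Latent variable models are commonly fitted by maximizing the marginal log-likelihood $l(\theta)=\log\int p(y,z|\theta)\,dz$. When the E-step of the EM algorithm is too costly, SAEM replaces it with a running average of simulated sufficient statistics (Delyon et al., 1999), usually produced by a Markov chain (Kuhn and Lavielle, 2004). Gruffaz et al. (2024) analyze this scheme for asymptotically biased chains. In their experiments, SAEM with ULA tolerates a wider range of stepsizes $\eta$ than its Metropolis-adjusted counterpart.

How wide can this range be? On its own, ULA has a hard limit. For a Gaussian target with precision $H$, it has an invariant law only if $\eta\|H\|<2$, and it explodes if $\eta\|H\|>2$ (Roberts and Tweedie, 1996). One would expect SAEM to inherit this limit, with $H$ the posterior precision at the solution or anywhere on the way to it.

The available theory stays within the limit. Gruffaz et al. (2024) assume that every kernel has an invariant law, and they either work on the event that the iterates are bounded or assume bounded noise. De Bortoli et al. (2021) project the parameter and use ergodicity bounds that are uniform over it. Analyses of particle methods and of Langevin EM restrict the stepsize through a global smoothness constant (Akyildiz et al., 2023; Caprio and Johansen, 2024). General stability theory for controlled Markov chains lets ergodicity deteriorate towards the boundary of the parameter space, but still rests on a drift condition for each kernel (Andrieu et al., 2005, 2015).

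We show that SAEM does not inherit the limit when variances are estimated. An unstable chain produces large residuals. The M-step then raises the variances, which lowers the curvature until the chain is stable.

Similar feedback is known in optimization. It makes AdaGrad converge for any stepsize (Ward et al., 2020), and it underlies the edge of stability of gradient descent and RMSProp (Cohen et al., 2021, 2024; Damian et al., 2022), including the gap created by gradient noise (Liao et al., 2026). In SAEM the normalizer is the estimate itself, so we must also show that it stays bounded and identify its limit.

**Contributions.** For Gaussian models with any number of variance components, Theorem 1 gives a necessary and sufficient condition on $\eta$ for convergence. To our knowledge, it is the first guarantee for SAEM that allows transient kernels, and it needs neither truncation nor a boundedness assumption. Theorem 2 quantifies the error at the limit. Theorem 3 gives non-asymptotic stability for nonlinear, possibly multimodal models. Section 5 works out the phase transition in linear regression.

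## 2 BACKGROUND

### 2.1 SAEM for Unknown Variances

Fix the data $y$. The latent variable is $z\in\mathbb R^q$, and the parameter is a vector of variances $s\in(0,\infty)^d$:
$$p(y,z|s)\propto e^{-U_s(z)}\prod_{j=1}^d s_j^{-N_j/2},\qquad U_s(z)=U_0(z)+\sum_{j=1}^d\frac{|r_j(z)|^2}{2s_j}.$$
Here $N_j>0$, the $r_j$ are vector-valued residuals, and $U_0$ collects the terms with no estimated variance. The sufficient statistics are $S_j=|r_j|^2/N_j$, and the M-step is the identity. From any deterministic $(Z_0,s_0)$, SAEM with ULA is therefore
$$
\begin{aligned}
Z_{n+1}&=Z_n-\eta\nabla U_{s_n}(Z_n)+\sqrt{2\eta}\,\xi_{n+1},\\
s_{n+1}&=s_n+\gamma_{n+1}\big(S(Z_{n+1})-s_n\big),
\end{aligned}\tag{1}
$$
where the $\xi_n$ are independent standard Gaussian vectors. Let $\Pi_s$ be the ULA kernel at $s$, and let $\mathsf D$ be the set of $s$ for which $\Pi_s$ has an invariant probability $\pi_{s,\eta}$.

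### 2.2 Gaussian Models and the Biased Mean Field

**H1.** $r_j(z)=A_jz-b_j$ with $A_j\neq0$ for $1\le j\le d$, and $U_0(z)=\frac12|A_0z-b_0|^2$, possibly zero. The matrices $Q_j=A_j^\top A_j$ satisfy $\sum_{j=0}^dQ_j\succ0$.

The posterior is then Gaussian, with mean $m(s)$ and precision $H(s)=Q_0+\sum_{j\ge1}Q_j/s_j$. Up to a constant,
$$l(s)=-\tfrac12\sum_jN_j\log s_j-\tfrac12\log\det H(s)-U_s(m(s)).\tag{2}$$
Write $\lambda(s)=\eta\|H(s)\|$, where $\|\cdot\|$ is the operator norm.

**Lemma 1.** Under **H1**, $\mathsf D=\{s:\lambda(s)<2\}$. On $\mathsf D$, the mean field $h_\eta(s)=\pi_{s,\eta}(S)-s$ satisfies
$$h_{\eta,j}=\frac{2s_j^2}{N_j}\,\partial_jl_\eta,\qquad\text{where}\quad l_\eta\triangleq l+\tfrac12\log\det\big(I-\tfrac\eta2H\big).$$

*Proof.* ULA is a Gaussian autoregression with matrix $I-\eta H$. It has an invariant law exactly when $\lambda<2$, namely $\mathcal N(m,\Sigma)$ with
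$$\Sigma=(H-\tfrac\eta2H^2)^{-1}=H^{-1}+\tfrac\eta2(I-\tfrac\eta2H)^{-1}.$$
Since $m$ minimizes $U_s$, differentiating (2) gives
$$2s_j^2\,\partial_jl=|r_j(m)|^2+\operatorname{tr}(Q_jH^{-1})-N_js_j.\tag{3}$$
Adding the derivative of the barrier replaces $H^{-1}$ by $\Sigma$ in (3). ∎

We write $\mathsf S_\eta=\{s\in\mathsf D:\nabla l_\eta(s)=0\}$. Lemma 1 suggests that $\mathsf S_\eta$ is the limit set, but it does not prove this. Outside $\mathsf D$ there is no mean field, and mixing degenerates both at the boundary of $\mathsf D$ and, in general, at infinity.

## 3 ASYMPTOTIC ANALYSIS

### 3.1 Technical Assumptions

**H2.** For every $c>0$, $l(s)\to-\infty$ as $|s|\to\infty$ in $[c,\infty)^d$.

**A1.** $\gamma_1=1$, $\;0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$, and $\gamma_n=O(n^{-a})$ for some $a>0$.

**H2** does not involve $\eta$, and it allows the likelihood to be maximized at a zero variance. **A1** covers $\gamma_n=n^{-a}$ for all $a\in(0,1]$, including the choice $a=1/2$ in the experiments of Gruffaz et al. (2024).

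For a sequence $(x_k)$, define the running average
$$\langle x_k\rangle_1=x_1,\qquad\langle x_k\rangle_n=(1-\gamma_n)\langle x_k\rangle_{n-1}+\gamma_nx_n.$$
In this notation, $s_n=\langle S(Z_k)\rangle_n$.

### 3.2 Main Results

**Theorem 1.** Assume **H1**, **H2** and **A1**. Let $\eta>0$ and $(Z_0,s_0)$ be arbitrary.

(I) Suppose $\eta\|Q_0\|<2$. There is a compact set $\mathcal K\subset\mathsf D$, depending only on the model and $\eta$, such that almost surely $s_n\in\mathcal K$ for all large $n$. Moreover, almost surely, $l_\eta(s_n)$ converges and the limit points of $(s_n)$ form a connected subset of $\mathsf S_\eta$. In particular, $(s_n)$ converges if the points of $\mathsf S_\eta$ are isolated.

(II) Suppose $\eta\|Q_0\|\ge2$. Then $\langle|Z_k|^2\rangle_n\to\infty$ almost surely. If $\sum_{j\ge1}Q_j\succ0$, then also $|s_n|\to\infty$ almost surely.

*Proof.* See Appendix A.2. ∎

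Consider the mixed model
$$y=\sum_{j=2}^dX_jz^{(j)}+\varepsilon,\qquad z^{(j)}\sim\mathcal N(0,s_jI),\quad\varepsilon\sim\mathcal N(0,s_1I),\tag{4}$$
with every $X_j\ne0$. One-dimensional blocks give linear regression with automatic relevance determination. **H2** holds because $2l\le\text{const}-\log\det(s_1I+\sum_js_jX_jX_j^\top)$. With $X=(X_2,\dots,X_d)$, Theorem 1 gives the following.

| Variances estimated | Convergence holds exactly for |
|---|---|
| Prior variances only | $\eta<2s_1/\lVert X\rVert^2$ |
| Noise variance only | $\eta<2\min_{j\ge2}s_j$ |
| All | every $\eta>0$ |

The next result describes the cost of a large stepsize in the last case.

**Theorem 2.** Assume **H1** with $U_0=0$, and let $N=\sum_jN_j-q$. For $s\in\mathsf S_\eta$, let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\eta H(s)$, and set $B=\sum_i\lambda_i/(2-\lambda_i)$. Then $\partial_jl(s)<0$ for every $j$, and
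$$B=2\sum_js_j|\partial_jl(s)|=N-2U_s(m(s))=\frac\eta2\,\pi_{s,\eta}\big(|\nabla U_s|^2\big).\tag{5}$$
Consequently,
$$\frac2{1+N}\le\frac2{1+B}\le2-\lambda(s)\le\frac{2q}{q+B}.\tag{6}$$

*Proof.* See Appendix A.3. ∎

In model (4), $N$ is the number of observations. By (6), the limit keeps a stability margin of at least $2/(1+N)$ whatever $\eta$ is. If the likelihood gradient in (5) is of order $N$, the margin is $O(q/N)$. The last expression in (5) involves only gradients that the sampler already computes, so it provides a diagnostic for the error.

## 4 NON-ASYMPTOTIC ANALYSIS

We now drop **H1** and **H2**.

### 4.1 Technical Assumptions

**N1.** $U_0$ and the $r_j$ are continuously differentiable, $r_j$ is $L_j$-Lipschitz, and $S_j\ge\underline s>0$ for all $j$.

**N2.** There are $\varrho\in[0,1)$ and $b\ge0$ such that $|z-\eta\nabla U_0(z)|\le\varrho|z|+b$ for all $z$.

The lower bound in **N1** holds for a regression residual if the data lie outside the closure of the range of the regression function. It also holds under an inverse-gamma prior on $s_j$, which appends a constant coordinate to $r_j$.

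### 4.2 Main Result

**Theorem 3.** Assume **N1**, and let $\gamma_n=n^{-a}$ with $a\in(0,1]$. Set $L=\sum_j\sqrt{N_j}L_j$ and $v_k=\nabla(U_{s_k}-U_0)(Z_k)$.

(I) For every $\eta>0$, every $n\ge1$ and every realization, $\langle|v_k|^2\rangle_n\le2L^2/\underline s$.

(II) Under **N2**, with probability at least $1-\delta$, for all $n\ge1$,
$$\langle|Z_k|^2\rangle_n\le M\triangleq\frac{|Z_1|^2}{1-\varrho}+\frac{6}{(1-\varrho)^3}\left[b^2+\frac{2\eta^2L^2}{\underline s}+2\eta\Big(2q+\frac3a+3\log\frac2\delta\Big)\right],$$
and $\underline s\le s_{n,j}\le2(|r_j(0)|^2+L_j^2M)/N_j$.

(III) Under **N2**, $\mathsf D$ is nonempty and $\langle\operatorname{dist}(s_k,\mathsf D)\rangle_n\to0$ almost surely.

*Proof.* See Appendix A.4. ∎

For example, take $y=f(z)+\varepsilon$ with $z\sim\mathcal N(0,I)$ and unknown noise variance. Then **N2** holds for all $\eta<2$, whatever the sample size and the Lipschitz constant of $f$. Theorem 1-(II) shows that this range cannot be enlarged. Part (III) says that the algorithm finds by itself, in a time-averaged sense, the region where an invariant law exists.

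## 5 EXAMPLE

**Model.** Take (4) with a single block and $X\in\mathbb R^{N\times q}$, and estimate both variances. Let $\hat z$ be the least-squares estimate. Keep $q$ fixed and suppose that, as $N\to\infty$,
$$X^\top X/N\to\Gamma\succ0,\qquad\hat z\to z_*\ne0,\qquad|y-X\hat z|^2/N\to\sigma^2>0.$$
Set $\eta=\tau/N$. When the noise variance is held at $\sigma^2$, the stability limit of ULA corresponds asymptotically to $\tau_c=2\sigma^2/\|\Gamma\|$.

**Results.** By Theorem 1, the iterates approach $\mathsf S_\eta$ for every $\tau$ and $N$.

**Corollary 4.** For every $\tau>0$, uniformly over $s\in\mathsf S_\eta$ as $N\to\infty$,
$$s_1\to\sigma^2\max(1,\tau/\tau_c),\qquad qs_2\to|z_*|^2+\tfrac12(\tau-\tau_c)_+.$$

*Proof.* See Appendix A.3. ∎

Up to $\tau_c$, the discretization has no effect in the limit. Beyond $\tau_c$, the estimated noise variance tends to $\tau\|\Gamma\|/2$. It is then determined by the stepsize and the design, and no longer by $y$.

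## 6 DISCUSSIONS

In Gaussian models, only the curvature that the M-step cannot change limits the Langevin stepsize. This is one mechanism for robustness to the stepsize, but it has a practical drawback. A stable, convergent run is no evidence that $\eta$ is small enough, and a quantity such as (5) should be monitored.

Our results concern scalar variance components and one ULA step per iteration. For nonlinear models we prove stability but not convergence, and we require globally Lipschitz residuals.

## References

- Akyildiz, Crucinio, Girolami, Johnston and Sabanis (2023). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.
- Andrieu, Moulines and Priouret (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
- Andrieu, Tadić and Vihola (2015). On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.* 25.
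- Ben-Tal and Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII.
- Borkar (2006). Stochastic approximation with "controlled Markov" noise. *Systems Control Lett.* 55.
- Caprio and Johansen (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.
- Cohen, Kaur, Li, Kolter and Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.
- Cohen, Damian, Talwalkar, Kolter and Lee (2024). Understanding optimization in deep learning with central flows. arXiv:2410.24206.
- Damian, Nichani and Lee (2022). Self-stabilization: the implicit bias of gradient descent at the edge of stability. arXiv:2209.15594.
- De Bortoli, Durmus, Pereyra and Vidal (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.* 31.
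- Delyon, Lavielle and Moulines (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.
- Gruffaz, Kim, Durmus and Gardner (2024). Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*.
- Kuhn and Lavielle (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* 8.
- Kushner and Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- Laurent and Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Liao, Kolomvaki and Kyrillidis (2026). SGD at the edge of stability: the stochastic sharpness gap. arXiv:2604.21016.
- Roberts and Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
- Ward, Wu and Bottou (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR* 21.

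## A PROOFS

### A.1 Auxiliary Lemmas

Throughout, **A1** holds and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. We have $\langle x_k\rangle_n=\sum_{k=1}^nw_{n,k}x_k$, where
$$\omega_{n,k}=\prod_{i=k+1}^n(1-\gamma_i),\qquad w_{n,k}=\gamma_k\omega_{n,k}=\omega_{n,k}-\omega_{n,k-1}.$$
By **A1**, the weights sum to one, are nondecreasing in $k$, and are at most $\gamma_n$. Hence finitely many terms never affect the limit of an average. Also $\gamma_n\ge1/n$, and $w_{n,k}\le2w_{n,k-1}$ once $\gamma_k\le1/2$.

Almost surely, $|\xi_n|^2=O(\log n)$. Lemma 1 of Laurent and Massart (2000) states that, for independent standard Gaussians $Y_i$ and weights $c_i\ge0$, the sum $\sum_ic_i(Y_i^2-1)$ exceeds $2|c|_2\sqrt t+2|c|_\infty t$ with probability at most $e^{-t}$. Therefore
$$\mathbb P\big(\langle|\xi_{k+1}|^2\rangle_n>2q+3\gamma_nt\big)\le e^{-t}.\tag{7}$$
In particular, $\limsup_n\langle|\xi_{k+1}|^2\rangle_n\le2q$ almost surely.

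**Lemma 2.**

(a) If $(x_k)$ is bounded, then $\langle x_k-x_{k-1}\rangle_n\to0$. If $(x_k)$ is a uniformly bounded martingale difference sequence, then $\langle x_k\rangle_n\to0$ almost surely.

(b) If $x_k\ge0$ and $\varepsilon_k\to0$, then $\langle\varepsilon_kx_k\rangle_n$ and $\langle\varepsilon_kx_{k-1}\rangle_n$ tend to zero along any subsequence on which $\langle x_k\rangle_n$ is bounded.

(c) Along (1), $\langle S_j(Z_k)/s_{k,j}^2\rangle_n\le2\langle1/s_{k,j}\rangle_n$.

(d) Suppose $x_k,u_k\ge0$ and $x_{k+1}\le\varrho x_k+u_k$, with $\varrho\in[0,1)$. Then
$$\sup_n\langle x_k\rangle_n\le\frac{x_1}{1-\varrho}+\frac{2\sup_n\langle u_k\rangle_n}{(1-\varrho)^2},\qquad\limsup_n\langle x_k\rangle_n\le\frac{2\limsup_n\langle u_k\rangle_n}{(1-\varrho)^2}.$$

*Proof.* (a) Summation by parts bounds the first average by $2\gamma_n\sup_k|x_k|$. For the second, use Azuma's inequality with $\sum_kw_{n,k}^2\le\gamma_n$, and then Borel–Cantelli.

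(b) Discard finitely many terms and use $w_{n,k}\le2w_{n,k-1}$.

(c) This is a variant of the telescoping used for AdaGrad. Drop the index $j$ and set $Y_n=\langle S(Z_k)/s_k^2\rangle_n+1/s_n$. Since $\gamma_nS(Z_n)=s_n-(1-\gamma_n)s_{n-1}$,
$$Y_n-(1-\gamma_n)Y_{n-1}=\frac2{s_n}-(1-\gamma_n)\Big(\frac{s_{n-1}}{s_n^2}+\frac1{s_{n-1}}\Big)\le\frac{2\gamma_n}{s_n}.$$
The claim follows by induction from $Y_1=2/s_1$.

(d) First, $\gamma_{n+1}x_{n+1}\le\varrho\gamma_nx_n+\langle u_k\rangle_n$. Hence $\gamma_nx_n\le x_1+\sup_n\langle u_k\rangle_n/(1-\varrho)$, and $\limsup_n\gamma_nx_n\le\limsup_n\langle u_k\rangle_n/(1-\varrho)$. Second, $Y_n=(1-\varrho)\langle x_k\rangle_n+\gamma_{n+1}x_{n+1}$ satisfies
$$Y_n\le(1-\gamma_n)Y_{n-1}+\gamma_n(u_n+\gamma_nx_n).$$
Thus $(1-\varrho)\langle x_k\rangle_n\le\langle u_k+\gamma_kx_k\rangle_n$, and both bounds follow. ∎

The next lemma is a form of the occupation measure method (Kushner and Yin, 2003; Borkar, 2006).

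**Lemma 3.** Let $P$ be a Feller kernel on a closed subset of a Euclidean space. Let $X_k$ and $\tilde X_k$ be adapted, with $\tilde X_k\sim P(X_{k-1},\cdot)$ given $\mathcal F_{k-1}$ for $k\ge2$. Almost surely, the following holds for every subsequence: if $\langle1\wedge|X_k-\tilde X_k|\rangle_n\to0$ and $\langle\delta_{X_k}\rangle_n\to\mu$ weakly along it, then $\mu P=\mu$.

*Proof.* Let $f$ range over a countable measure-determining family of bounded Lipschitz functions, and write
$$(f-Pf)(X_k)=[f(X_k)-f(\tilde X_k)]+[f(\tilde X_k)-Pf(X_{k-1})]+[Pf(X_{k-1})-Pf(X_k)].$$
By Lemma 2(a), the averages of the last two brackets vanish along the full sequence, almost surely. The average of the first vanishes by hypothesis. ∎

**Lemma 4.** Let $D_{k+1}$ be martingale differences with $\|D_{k+1}\|_{L^p}\le C_p\gamma_k^{-1/3}$ for all $p\ge2$. Almost surely, for every $T>0$,
$$\sup\Big\{\Big|\sum_{k=n}^{n'}\gamma_kD_{k+1}\Big|:\ \sum_{k=n}^{n'}\gamma_k\le T\Big\}\to0\quad\text{as }n\to\infty.$$

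*Proof.* By the Burkholder–Davis–Gundy and Minkowski inequalities, the supremum has $L^p$ norm at most $C_p'(T\gamma_n^{1/3})^{1/2}$. The $p$-th powers of these norms are summable when $p>6/a$. ∎

### A.2 Proof of Theorem 1

Constants $c,C>0$ depend only on the model and $\eta$, and may change from line to line. "Eventually" means almost surely for all large $n$. Write $H_n=H(s_n)$ and $g_n=\nabla U_{s_n}(Z_n)$.

#### Step 1: The variances are bounded below

Given $\mathcal F_n$, the residual $r_j(Z_{n+1})$ is Gaussian with the fixed nonzero covariance $2\eta A_jA_j^\top$. So all $s_{n,j}$ are almost surely positive, and there is $\underline s\in(0,1]$ with
$$\mathbb P\big(S_j(Z_{n+1})\ge4\underline s\mid\mathcal F_n\big)\ge1/2.$$
Applying Lemma 2(a) to the centered indicators gives $\liminf_ns_{n,j}\ge2\underline s$. Thus eventually $s_n\in[\underline s,\infty)^d$. On this set, $H(s)$ and $U_s(0)$ are bounded.

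#### Step 2: Limits of occupation measures

Let $X_k=(H_k,g_k)$ and $\tilde X_k=(H_{k-1},\tilde g_k)$, where
$$\tilde g_k=\nabla U_{s_{k-1}}(Z_k)=(I-\eta H_{k-1})g_{k-1}+\sqrt{2\eta}\,H_{k-1}\xi_k.$$
This defines a Feller kernel $P$ that leaves $H$ fixed.

Consider any subsequence along which $\langle|g_k|^2\rangle_n\le M$. The measures $\langle\delta_{X_k}\rangle_n$ are tight along it. We claim that every weak limit $\mu$ satisfies, with $\lambda=\eta\|H\|$,
$$\mu(\lambda<2)=1,\qquad\int\frac\lambda{2-\lambda}\,d\mu\le\frac{\eta M}2.\tag{8}$$

We first verify the hypothesis of Lemma 3. Fix $j$, and put $t_k=s_{k,j}^{-1/2}$ and $\Delta_{k,j}=|t_k-t_{k-1}|/\gamma_k$. Since $s_k\ge(1-\gamma_k)s_{k-1}$, we have $t_k-t_{k-1}\le\gamma_kt_k$. Therefore $\gamma_k\Delta_{k,j}\le2\gamma_kt_k+t_{k-1}-t_k$. By induction,
$$\langle\Delta_{k,j}\rangle_n+t_n\le\langle2t_k+t_{k-1}\rangle_n,$$
which is bounded by Step 1.

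For large $k$, we have $\|H_k-H_{k-1}\|\le C\gamma_k\sum_j\Delta_{k,j}$. The $j$-th summand of $g_k-\tilde g_k$ has norm at most
$$C\gamma_k\Delta_{k,j}\,(t_k+t_{k-1})\,|r_j(Z_k)|.$$
The inequality $\gamma_kS_j(Z_k)\le s_{k,j}$ gives $t_k|r_j(Z_k)|\le C\gamma_k^{-1/2}$. If $|Z_k-Z_{k-1}|\le\gamma_k^{-1/2}$, the same inequality at time $k-1$ gives $t_{k-1}|r_j(Z_k)|\le C\gamma_k^{-1/2}$. Otherwise $\gamma_k|Z_k-Z_{k-1}|^2>1$. In both cases,
$$1\wedge|X_k-\tilde X_k|\le C\sqrt{\gamma_k}\sum_j\Delta_{k,j}+C\gamma_k\big(|g_{k-1}|^2+|\xi_k|^2\big).$$
By Lemma 2(b), the average of the right side vanishes along the subsequence. Lemma 3 gives $\mu P=\mu$.

Since $P$ fixes $H$, the conditional law of $g$ given $H$ is invariant for $\mu$-almost every $H$. Let $V$ be the conditional second moment of the component of $g$ along a top unit eigenvector of $H$. Then $\int V\,d\mu\le\int|g|^2d\mu\le M$, and invariance gives
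$$V=(1-\lambda)^2V+2\lambda^2/\eta.$$
If $\lambda>0$, this forces $\lambda<2$ and $V=2\lambda/(\eta(2-\lambda))$. This proves (8).

**Proof of (II).** If $\eta\|Q_0\|\ge2$, then $\lambda(s_k)\ge2$ for all $k$. By (8), no subsequence as above exists, so $\langle|g_k|^2\rangle_n\to\infty$. Since eventually $|g_k|\le C(1+|Z_k|)$, we get $\langle|Z_k|^2\rangle_n\to\infty$. If $\sum_{j\ge1}Q_j\succ0$, then $\sum_jN_js_{n,j}\ge c\langle|Z_k|^2\rangle_n-C\to\infty$.

From now on, $\eta\|Q_0\|<2$.

#### Step 3: The iterates enter the stable region and stay there

Write $g_n=g_n^0+v_n$ with $g_n^0=\nabla U_0(Z_n)$. We have $|v_n|^2\le C\sum_jS_j(Z_n)/s_{n,j}^2$, so Lemma 2(c) gives $\limsup_n\langle|v_k|^2\rangle_n\le C$. Moreover,
$$g_{n+1}^0=(I-\eta Q_0)g_n^0-\eta Q_0v_n+\sqrt{2\eta}\,Q_0\xi_{n+1}.$$
The vector $g_n^0$ lies in the range of $Q_0$, where $I-\eta Q_0$ is a strict contraction. Lemma 2(d) and (7) then give $\limsup_n\langle|g_k|^2\rangle_n<M$ for a deterministic $M$.

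Choose a subsequence along which $\lambda(s_n)\to\lambda^*\triangleq\limsup_n\lambda(s_n)$ and $\langle\delta_{X_k}\rangle_n\to\mu$. The key point is that variances can only decrease slowly. Indeed, $s_n\ge\omega_{n,k}s_k$ for $k\le n$, so
$$\lambda(s_k)\ge\omega_{n,k}\,\lambda(s_n).$$
The points $\omega_{n,k}$ partition $[0,1]$ into intervals of lengths $w_{n,k}\le\gamma_n$. Passing to the limit in Riemann sums gives
$$\int\varphi(\lambda)\,d\mu\ge\int_0^1\varphi(u\lambda^*)\,du$$
for every bounded, continuous, nondecreasing $\varphi$. By monotone convergence and (8),
$$\int_0^1\frac{u\lambda^*}{(2-u\lambda^*)_+}\,du\le\frac{\eta M}2.$$
The left side increases with $\lambda^*$ and tends to infinity as $\lambda^*\uparrow2$. Hence, for a deterministic $\epsilon>0$, eventually
$$s_n\in\mathsf D_\epsilon\triangleq\{s\in[\underline s,\infty)^d:\lambda(s)\le2-\epsilon\}.$$

#### Step 4: An energy bound

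Define the energies and normalized statistics after and before the M-step:
$$E_n=U_{s_n}(Z_n),\quad\tilde E_{n+1}=U_{s_n}(Z_{n+1}),\quad x_{n,j}=\frac{S_j(Z_n)}{s_{n,j}},\quad\tilde x_{n+1,j}=\frac{S_j(Z_{n+1})}{s_{n,j}}.$$
We show that eventually $E_n\le\gamma_n^{-3/5}$.

Since $U_0\le C(1+|\nabla U_0|^2)$, for $s\in[\underline s,\infty)^d$ we have
$$U_s(z)\le C\Big(1+|\nabla U_s(z)|^2+\sum_jS_j(z)/s_j\Big).\tag{9}$$
Write $\xi=\xi_{n+1}$ and $\gamma=\gamma_{n+1}$. Suppose that $s_n\in\mathsf D_\epsilon$ and $\gamma\le1/2$. Expanding the quadratic,
$$
\begin{aligned}
\tilde E_{n+1}-E_n&=-\eta g_n^\top(I-\tfrac\eta2H_n)g_n+\sqrt{2\eta}\,\xi^\top(I-\eta H_n)g_n+\eta\,\xi^\top H_n\xi\\
&\le-c|g_n|^2+C|\xi|^2.
\end{aligned}\tag{10}
$$
The M-step then lowers the energy by $\frac12\sum_jN_j(\tilde x_{n+1,j}-x_{n+1,j})$. Dropping indices,
$$\tilde x-x=\frac{\gamma\tilde x(\tilde x-1)}{1+\gamma(\tilde x-1)}.$$
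This is always at least $-1$. When $\tilde x\ge2$, it is at least $\frac14\min(\gamma\tilde x^2,\tilde x)$. In particular,
$$E_{n+1}\le\tilde E_{n+1}+C\le E_n-c|g_n|^2+C(1+|\xi|^2).\tag{11}$$

Eventually $|\xi|^2\le\gamma^{-1/10}$, and one of two cases occurs.

- If $\tilde E_{n+1}\le\frac12\gamma^{-3/5}$, then $E_{n+1}\le\gamma^{-3/5}$.
- Otherwise, apply (9) at $(s_n,Z_{n+1})$ and use $|\tilde g_{n+1}|\le|g_n|+C|\xi|$. Either $|g_n|^2$ or some $\tilde x_{n+1,j}$ is then at least $c\gamma^{-3/5}$. Hence $E_{n+1}\le E_n-c\gamma^{-1/5}+C\gamma^{-1/10}\le E_n-1$.

Since $E_n\ge0$ and $\gamma_n^{-3/5}$ is nondecreasing, the claim follows. So the event
$$\Omega_n=\{s_n\in\mathsf D_\epsilon,\ E_n\le\gamma_n^{-3/5}\}\in\mathcal F_n$$
holds eventually.

#### Step 5: A joint Lyapunov function

When some variances are large, the chain may move more slowly than the parameter, and averaging fails. We use instead a joint Lyapunov function whose two parts are weighted by $\gamma_n$, as in Andrieu et al. (2015).

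Let $R\ge1$ and $\kappa=\|\sum_{j\ge1}Q_j\|$, and define
$$G(s)=\int_1^R(I+\rho H(s))^{-1}\frac{d\rho}\rho,\qquad\chi(t)=\int_1^R\frac{t}{t+\rho\kappa}\frac{d\rho}\rho=\log\frac{R(t+\kappa)}{t+R\kappa}.$$
In this step, constants do not depend on $R$ unless they carry the subscript $R$. Note that
$$0\le\chi(t)\le\sqrt{t/\kappa},\qquad\chi(t)\ge\log(t\wedge R)-\log(1+\kappa).$$
For $s\in[\underline s,\infty)^d$, with $s\wedge R$ taken coordinatewise, we have
$$0\preceq GH\preceq I,\qquad(GH)^2\preceq H,\tag{12}$$
$$GH\succeq\sum_j\chi(s_j)Q_j/s_j,\tag{13}$$
$$\operatorname{tr}G\le2l(s\wedge R)+\sum_jN_j\chi(s_j)+C.\tag{14}$$

For (12), an eigenvalue $t$ of $H$ gives an eigenvalue of $GH$ that is at most $t\log(1+1/t)\le\min(1,\sqrt t)$.

For (13), use $\kappa|z-w|^2\ge\sum_j|A_j(z-w)|^2$ to get
$$z^\top H(I+\rho H)^{-1}z=\min_w\Big\{w^\top Hw+\frac{|z-w|^2}\rho\Big\}\ge\sum_{j\ge1}\frac{|A_jz|^2}{s_j+\rho\kappa},$$
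and integrate against $d\rho/\rho$.

For (14), note that $H(s\wedge R)\preceq(1+\kappa)(H+I/R)$. Therefore
$$\operatorname{tr}G=\log\det(I+H)-\log\det(H+I/R)\le C-\log\det H(s\wedge R).$$
Now apply (2) at $s\wedge R$, where the minimum of the potential is at most $U_{s\wedge R}(0)\le C$.

We need two more facts. First, $z^\top H(s)z\le C(1+U_s(z))$ on $[\underline s,\infty)^d$. Second, $\sup_s|m(s)|<\infty$. Indeed, a weighted least-squares solution of a system with full column rank is a convex combination of the solutions of its nonsingular square subsystems, by the Cramer and Cauchy–Binet formulas (Ben-Tal and Teboulle, 1990).

We now work on $\Omega_n$ with $n\ge n_R$, a large deterministic integer. Abbreviate $Z=Z_n$ and $\xi=\xi_{n+1}$, and evaluate $H$, $G$ and $m$ at $s_n$.

*The Langevin step.* Since $g_n=H(Z-m)$,
$$Z_{n+1}^\top GZ_{n+1}-Z^\top GZ=-2\eta Z^\top GHZ+2\eta Z^\top GHm+\eta^2g_n^\top Gg_n+2\eta\operatorname{tr}G+D'_{n+1},$$
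where
$$D'_{n+1}=2\sqrt{2\eta}\,\xi^\top G(Z-\eta g_n)+2\eta(\xi^\top G\xi-\operatorname{tr}G).$$
By (12), the second and third terms are at most $C(1+E_n)$. Combining (13), the inequality $|A_jZ|^2\ge|r_j(Z)|^2-2|b_j||r_j(Z)|$, and $\chi(t)\le\sqrt{t/\kappa}$ gives
$$Z^\top GHZ\ge\sum_jN_j\chi(s_{n,j})x_{n,j}-C(1+E_n).$$
With (14), the increment is therefore at most
$$-2\eta\sum_jN_j\chi(s_{n,j})(x_{n,j}-1)+4\eta\,l(s_n\wedge R)+C(1+E_n)+D'_{n+1}.\tag{15}$$

*The change in $G$.* We have $H_{n+1}\succeq H/(1+\zeta)$, where $\zeta=\gamma_{n+1}\max_j\tilde x_{n+1,j}\le C\gamma_n\tilde E_{n+1}$. Monotonicity of the matrix inverse gives $G(s_{n+1})-G\preceq R\zeta H$. By (10) and $\gamma_nE_n\le\gamma_n^{2/5}$,
$$Z_{n+1}^\top\big(G(s_{n+1})-G\big)Z_{n+1}\le C_R\gamma_n(1+\tilde E_{n+1})^2\le1+E_n+|\xi|^4.\tag{16}$$

*Absorbing the errors.* Let $F_n=Z_n^\top G(s_n)Z_n+C_0E_n\ge0$. Bound $E_n$ in (15) and (16) by (9). Take $C_0$ large enough for (11) to cancel the resulting multiple of $|g_n|^2$. For a large enough $C_1>0$, we obtain
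$$F_{n+1}-F_n\le-2\eta\sum_jN_j\big(\chi(s_{n,j})-C_1\big)(x_{n,j}-1)-\sum_jx_{n,j}+4\eta\,l(s_n\wedge R)+C+D_{n+1}.\tag{17}$$
Here $D_{n+1}=D'_{n+1}+C(|\xi|^4-\mathbb E|\xi|^4)$ has conditional mean zero.

*The parameter part.* Let $\psi(t)=\int_1^t(\chi(u)-C_1)\,du/u$. As a function of $\log t$, its first two derivatives are bounded by $C_R$. By (1),
$$\frac{s_{n,j}}{s_{n-1,j}}=\frac{1-\gamma_n}{1-\gamma_nx_{n,j}},\qquad\text{where }\gamma_nx_{n,j}\le C\gamma_n^{2/5}\le\tfrac12.\tag{18}$$
A Taylor expansion gives
$$\psi(s_{n,j})-\psi(s_{n-1,j})\le\gamma_n\big(\chi(s_{n,j})-C_1\big)(x_{n,j}-1)+C_R\gamma_n^{7/5}(1+x_{n,j}).$$
Define
$$W_n=\gamma_nF_n+2\eta\sum_jN_j\psi(s_{n-1,j}).$$
The increments of $\psi$ cancel the first sum in (17), and the second sum absorbs their remainders. Since $\gamma_{n+1}\le\gamma_n$,
$$W_{n+1}-W_n\le\gamma_n\big(4\eta\,l(s_n\wedge R)+C_2+D_{n+1}\big)\quad\text{on }\Omega_n,$$
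with $C_1$ and $C_2$ independent of $R$. By **H2**, we can fix $R>e^{C_1}$ so large that, for $n\ge n_R$,
$$W_{n+1}-W_n\le\gamma_n(D_{n+1}-1)\quad\text{on }\Omega_n\cap\{|s_n|_\infty\ge R\}.\tag{19}$$
Since $\chi$ increases from $0$ to $\log R>C_1$, the function $\psi$ is bounded below and tends to infinity at infinity. In particular, $W_n$ is bounded below by a constant.

#### Step 6: The variances are bounded above

Now $R$ is fixed, and constants may depend on it. For $n_0\ge n_R$, consider the process $W_n+\sum_{k=n_0}^{n-1}\gamma_k$, stopped at the first $n\ge n_0$ at which the event in (19) fails. Conditionally on $\mathcal F_{n_0}$, it is a supermartingale bounded below. Since $\sum_k\gamma_k=\infty$, the stopping time is almost surely finite. As $\Omega_n$ holds eventually, it follows that $|s_n|_\infty<R$ infinitely often.

On $\Omega_n\cap\{|s_{n-1}|_\infty\le T\}$, (18) gives $|s_n|_\infty\le2T$ and $s_{n-1,j}\ge\underline s/2$. Then $H_n\succeq c_TI$, so $|Z_n|^2+|g_n|^2\le C_T\gamma_n^{-3/5}$. This has two consequences.

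- There is a deterministic $w_0$ such that $W_n\le w_0$ on $\Omega_n\cap\{|s_{n-1}|_\infty<R\}$.
- On $\Omega'_n=\Omega_n\cap\{W_n\le w_0+1\}$, the vector $s_{n-1}$ is bounded by a constant. So Lemma 4 applies to $D_{n+1}\mathbf 1_{\Omega'_n}$.

Cut any interval of indices into blocks with $\sum\gamma_k\in[1,2]$ and one final shorter block. By Lemma 4, almost surely, for all large $n_1$ and all $n\ge n_1$,
$$\sum_{k=n_1}^{n-1}\gamma_k\big(D_{k+1}\mathbf 1_{\Omega'_k}-1\big)\le1.\tag{20}$$
For large $n$, let $n_1\le n$ be the last index with $|s_{n_1-1}|_\infty<R$. Then $n_1\to\infty$ as $n\to\infty$, and $W_{n_1}\le w_0$. Induction with (19) and (20) gives $W_k\le w_0+1$ for $n_1\le k\le n$.

Thus eventually $W_n\le w_0+1$. For a deterministic $\bar s$, it follows that eventually
$$s_n\in\mathcal K\triangleq\mathsf D_\epsilon\cap[\underline s,\bar s]^d.$$

#### Step 7: Identification of the limit

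On $\mathcal K$, the matrices $I-\eta H(s)$ are uniform contractions. Hence $|Z_n|^2=O(\log n)$ almost surely.

The kernel $\Pi_s$ acts on polynomials of degree at most two by a matrix that is smooth in $s$. For $s\in\mathsf D$, its eigenvalue $1$ is simple and the others lie inside the unit disc. So the Poisson equation $\nu_s-\Pi_s\nu_s=S-\pi_{s,\eta}(S)$ has a solution of degree at most two whose coefficients are smooth on $\mathsf D$.

Put $u_n=\Pi_{s_n}\nu_{s_n}(Z_n)$. For large $n$, we have $s_{n+1}=s_n+\gamma_{n+1}(h_\eta(s_n)+e_n)$, where
$$e_n=[\nu_{s_n}(Z_{n+1})-u_n]+[u_n-u_{n+1}]+[u_{n+1}-\Pi_{s_n}\nu_{s_n}(Z_{n+1})].$$
Consider $\sum_{k=n}^{n'}\gamma_{k+1}e_k$ over windows with $\sum_{k=n}^{n'}\gamma_{k+1}\le T$.

- Multiply the first bracket by the indicator of $\{s_k\in\mathcal K,\ |Z_k|\le\log k\}$, which is eventually one. The result is a martingale difference with $L^p$ norms $O(\log^2k)$, so Lemma 4 applies.
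- For the second bracket, sum by parts and use $\gamma_k-\gamma_{k+1}\le\gamma_k\gamma_{k+1}$. Its contribution is at most $(2+T)\sup_{k\ge n}\gamma_k|u_k|$, which tends to zero.
- The third bracket is $O(\gamma_k\log^2k)$.

So, for every $T$, these sums tend to zero uniformly over the window.

We conclude with the following result of Benaïm (1999, Propositions 4.1, 5.3 and 6.4, and Theorem 5.7). For a bounded Lipschitz field, bounded iterates and noise satisfying this window condition, the limit set is compact, connected and invariant under the flow. Suppose in addition that a continuous function is strictly decreasing along the nonconstant orbits in this set, and that its values at equilibria have empty interior. Then the limit set consists of equilibria, and the function is constant on it.

Apply this to $h_\eta$ multiplied by a smooth cutoff that has compact support in $\mathsf D$ and equals one near $\mathcal K$. The function $-l_\eta$ has the required properties by Lemma 1 and Sard's theorem. This proves (I). ∎

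### A.3 Proofs of Theorem 2 and Corollary 4

**Theorem 2.** At $s\in\mathsf S_\eta$,
$$2s_j\partial_jl=-\frac{\eta}{2s_j}\operatorname{tr}\big[Q_j(I-\tfrac\eta2H)^{-1}\big]<0.$$
Since $H=\sum_jQ_j/s_j$, these terms sum to $-B$. By (3), they also sum to $2U_s(m)-N$. Finally, $\pi_{s,\eta}(|\nabla U_s|^2)=\operatorname{tr}(H\Sigma H)=2B/\eta$. This proves (5). The bounds (6) follow from $B\le N$ and
$$\frac{\lambda(s)}{2-\lambda(s)}\le B\le\frac{q\lambda(s)}{2-\lambda(s)}.\qquad∎$$

**Corollary 4.** Let $\Gamma_N=X^\top X/N$, with eigenvalues $\alpha_i$. Take any sequence of points $s\in\mathsf S_\eta$ indexed by $N$. By Lemma 1,
$$s_1=|y-Xm|^2/N+\operatorname{tr}(\Gamma_N\Sigma),\qquad qs_2=|m|^2+\operatorname{tr}\Sigma.\tag{21}$$
In the eigenbasis of $\Gamma_N$, the eigenvalues of $\Sigma$ are
$$\frac{2\eta}{\lambda_i(2-\lambda_i)}\ge2\eta,\qquad\text{where }\lambda_i=\frac{\tau\alpha_i}{s_1}+\frac\eta{s_2}.$$
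In particular, $s_2\ge2\eta$.

We first show that $s_1$ is bounded. If $s_1\ge2\tau\|\Gamma_N\|$, then all $\lambda_i\le1$, so $N\operatorname{tr}(\Gamma_N\Sigma)\le s_1\operatorname{tr}(H\Sigma)\le2qs_1$. Also $|y-Xm|^2\le|y|^2=O(N)$, because $U_s(m)\le U_s(0)$. Then (21) gives $(N-2q)s_1\le|y|^2$.

Next, $m=\big(\Gamma_N+\frac{s_1}{Ns_2}I\big)^{-1}\Gamma_N\hat z$, and $s_1/(Ns_2)\le s_1/(2\tau)$ is bounded. So $|m|$ stays away from zero, and by (21) so does $s_2$. It follows that $m\to z_*$, $\eta/s_2\to0$ and $|y-Xm|^2/N\to\sigma^2$.

Pass to a subsequence along which $s_1\to t$. By (21), $t\ge\sigma^2$. Since every $\lambda_i<2$, also $t\ge\tau\|\Gamma\|/2$. If this last inequality is strict, then $\Sigma\to0$ and $t=\sigma^2$. Hence $t=\max(\sigma^2,\tau\|\Gamma\|/2)$.

Every eigenvalue of $\Sigma$ for which $\lim\alpha_i<\|\Gamma\|$ tends to zero. The first equation of (21) then gives
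$$\operatorname{tr}\Sigma\to\frac{t-\sigma^2}{\|\Gamma\|}=\frac{(\tau-\tau_c)_+}2.$$
The second equation gives the limit of $s_2$. ∎

### A.4 Proof of Theorem 3

(I) We have $|v_k|\le\sum_j\sqrt{N_j}L_j\,S_j(Z_k)^{1/2}/s_{k,j}$, and $s_{k,j}\ge\underline s$ for $k\ge1$. Apply Minkowski's inequality and Lemma 2(c).

(II) By **N2**, $|Z_{k+1}|\le\varrho|Z_k|+b+\eta|v_k|+\sqrt{2\eta}\,|\xi_{k+1}|$. Convexity of the square gives
$$|Z_{k+1}|^2\le\varrho|Z_k|^2+\frac3{1-\varrho}\big(b^2+\eta^2|v_k|^2+2\eta|\xi_{k+1}|^2\big).$$
Use (7) with $t=\log(2n^2/\delta)$, a union bound, and $n^{-a}\log n\le1/(ea)$. With probability at least $1-\delta$,
$$\sup_n\langle|\xi_{k+1}|^2\rangle_n\le2q+3/a+3\log(2/\delta).$$
Part (I) and Lemma 2(d) now give the bound $M$. The bound on $s_{n,j}$ follows from $|r_j(z)|^2\le2|r_j(0)|^2+2L_j^2|z|^2$.

(III) By (II), $(s_n)$ and $\langle|Z_k|^2\rangle_n$ are almost surely bounded. Set $X_k=(s_k,Z_k)$ and $\tilde X_k=(s_{k-1},Z_k)$. The measures $\langle\delta_{X_k}\rangle_n$ are tight. Since $|X_k-\tilde X_k|=\gamma_k|S(Z_k)-s_{k-1}|$, Lemma 2(b) shows that the hypothesis of Lemma 3 holds for the Feller kernel $\delta_s\otimes\Pi_s$.

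Every weak limit $\mu$ is therefore invariant for this kernel. Its conditional law given $s$ is an invariant probability for $\Pi_s$, so $s\in\mathsf D$ for $\mu$-almost every $s$. In particular, $\mathsf D$ is nonempty. The function $\operatorname{dist}(\cdot,\mathsf D)$ is continuous, is bounded along $(s_n)$, and integrates to zero under every weak limit. Its averages therefore tend to zero. ∎
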